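# Joint Link and Weight Optimization for Distributed Consensus in Arbitrary Networks with Nonnegative Link Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how to choose new links, together with the weights of all old and new links, so as to maximize the spectral gap of distributed consensus averaging. Link weights are nonnegative, and any two nodes may be joined. For every network and all integers $k\ge1$ and $0\le j\le k$, a deterministic polynomial-time algorithm adds at most $k+j$ links and attains an $\Omega((j+1)/k)$ fraction of the best gap achievable with $k$ new links. Thus $2k$ links give a constant factor, independent of the size and degrees of the network. The same guarantee holds against every core attached at $k+1$ nodes, however many links and auxiliary nodes it contains. Against such cores the factor is best possible up to a constant. The results also cover fastest mixing reversible Markov chains with a prescribed stationary distribution.

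## I. INTRODUCTION

In distributed consensus averaging, every node repeatedly replaces its state by a weighted combination of the states in its neighborhood. On a given topology, the fastest weights solve a semidefinite program [2], [3]. If the topology has a bottleneck, even these weights are slow, and the topology itself has to change.

Jafarizadeh and Jamalipour [1] examined this situation for the symmetric star. They replaced its center by a complete graph, giving the Complete-Cored Symmetric (CCS) star, or by several parallel nodes, giving the $K$-Cored Symmetric (KCS) star. In each case they optimized the weights again. The complete core removes the bottleneck, but it needs quadratically many links. The parallel nodes are cheaper but slower.

Their comparison raises a general design problem. In an arbitrary network, where should a core be attached, how many links does it need, and how should the network then be weighted? These choices depend on each other. The usefulness of an attachment point depends on the weights around it, and different attachment points compete for the limited total weight at each node.

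We solve this problem up to a constant factor, for nonnegative link weights and with a small excess in the number of links. For $0<\varepsilon\le1$, our algorithm uses at most $(1+\varepsilon)k$ links. It attains an $\Omega(\varepsilon)$ fraction of the gap of every design that has $k$ new links, or an arbitrary core attached at $k+1$ nodes. The main step assigns to all nodes attachment strengths that one set of weights can realize simultaneously. These strengths can imitate any other choice of attachment points and weights. Once they are fixed, the problem has a semidefinite relaxation that can be rounded.

Section II discusses earlier work, and Section III fixes the model. Section IV states the results, Section V proves them, and Section VI concludes.

## II. RELATED WORK

Weight optimization on a fixed graph was formulated by Xiao and Boyd [2] for averaging, and by Boyd, Diaconis and Xiao [3] for Markov chains. Closed forms are known for structured families, including several kinds of stars [1], [4]. For general graphs, the optimal gap of a Markov chain has been bounded through duality and vertex expansion [5]–[7].

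Adding $k$ links to maximize algebraic connectivity was proposed by Ghosh and Boyd [8] and is NP-hard [9]. Kolla, Makarychev, Saberi and Teng [10] obtain the value $\Omega(\mathrm{OPT}^2/\Delta)$ with $8k$ weighted links, where $\Delta$ is the maximum degree. Faster algorithms appear in [11]. Both papers allow a prescribed list of candidate links, which we do not. A recent preprint [12] gives constant-factor guarantees for algebraic connectivity augmentation.

In these augmentation problems the old links keep their weights. This can cost a polynomial factor in the problem considered here. Take two cliques of $n/2$ nodes joined by a perfect matching. Weight $1/4$ on the matching and $1/(2n)$ inside the cliques gives gap $1/4$. If the old links keep maximum-degree or Metropolis weights, then $k$ new links give gap at most $(4+8k)/n$, as the vector equal to $\pm1$ on the two cliques shows. We know of no earlier guarantee for the joint problem that is independent of both size and degree.

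Our proof uses several established ideas. The dyadic truncation in Lemma 2 is Maz'ya's capacitary method [13]. The flow objective (7) is the traffic equilibrium potential of [14]. Selecting the strongest node first is in the spirit of Vitali's covering argument and of greedy facility location [15]. Lemma 3 adapts the barrier method of [16], [17], and the sparse core uses the sparsifiers of [16].

## III. CONSENSUS AVERAGING MODEL

Let $G=(V,E)$ be a graph with $n\ge2$ nodes, not necessarily connected. Each node has a rational mass $\pi_u>0$, and $D=\operatorname{diag}(\pi)$. For a symmetric matrix $M$ and a vector $a$, write
$$M[f]=f^TMf,\qquad a[f]=\sum_u a_uf_u^2,\qquad a(B)=\sum_{u\in B}a_u .$$
Products of vectors are entrywise. Put $\operatorname{Var}(f)=\min_c\pi[f-c\mathbf 1]$, and let $\Pi$ be the matrix of this quadratic form.

Link weights $w\ge0$ define the Laplacian $L_w[f]=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$ and the iteration
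$$x(t+1)=Wx(t),\qquad W=I-D^{-1}L_w. \tag{1}$$
The *gap* of $W$ is one minus its second largest eigenvalue modulus, that is, $1-\max(\lambda_2(W),-\lambda_n(W))$. If it is positive, (1) converges to the $\pi$-weighted average. Ordinary averaging is the case $\pi=\mathbf 1$. The diagonal of $W$ may be negative, as it is for the optimal stars of [1].

A gap $\gamma>0$ implies
$$\gamma\operatorname{Var}(f)\le L_w[f]\le2\pi[f]\quad\text{for all }f. \tag{2}$$
In particular, the weighted degree of $u$ is at most $2\pi_u$. Conversely, suppose that the first inequality holds and the weighted degrees are at most $\pi_u/2$. Then $W$ is a reversible Markov chain with nonnegative spectrum and gap at least $\gamma$. We therefore work with
$$\mathcal W=\Big\{w\ge0:\ \sum_{v:\,uv\in E}w_{uv}\le\pi_u\ \text{ for all }u\Big\}.$$
For $w\in\mathcal W$ we have $L_w\preceq2D$.

By the *maximum principle* we mean that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

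## IV. MAIN RESULTS

### A. Joint Choice of Links and Weights

An *extension* of $G$ adds links and possibly new nodes of arbitrary positive masses. Its *pieces* are the connected components left after the old links are deleted. Its *order* is
$$\sum_{P:\ P\cap V\ne\emptyset}\big(|P\cap V|-1\big),$$
where $P$ ranges over the pieces. An extension with $k$ new links has order at most $k$. So does any core attached at $k+1$ old nodes.

Let $\gamma_k$ be the supremum of the gap over all extensions of order at most $k$ and all nonnegative weights on their old and new links.

**Theorem 1.** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm with the following property. Given $G$, $\pi$ and integers $k\ge1$ and $0\le j\le k$, it adds at most $k+j$ links and no nodes. It also outputs nonnegative weights on all links for which $W$ is stochastic and has gap at least*
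$$c\,\frac{j+1}{k}\,\gamma_k. \tag{3}$$

**Remark 1.** Taking $j=\lfloor\varepsilon k\rfloor$ with $0<\varepsilon\le1$ gives gap at least $c\varepsilon\gamma_k$ with at most $(1+\varepsilon)k$ links. We have not optimized $c$, and the value given by the proof is too small to be a practical estimate.

**Remark 2.** Let $G$ consist of $N\ge2$ disjoint paths of equal length. The CCS star and all the KCS stars of [1] are extensions of $G$ of order $N-1$. Hence $2N-2$ links match all of them up to a constant. Theorem 1 gives this conclusion without symmetry and without being told where to attach the core.

### B. Optimality of the Trade-off

**Theorem 2.** *Let $G$ consist of $k+1$ isolated nodes of unit mass. Then $\gamma_k=1$, while every choice of at most $k+j$ links on these nodes, with nonnegative weights, has gap at most $8(j+1)/(k+1)$.*

Thus the factor in (3) is optimal up to the value of $c$, for every $j$ and $k$ in its range and regardless of running time.

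### C. Attachment Strengths

The next theorem separates the choice of attachment points from the choice of weights. To see the difficulty, consider a star. Any one leaf becomes a strong attachment point if its link receives all the weight available at the center. Most leaves cannot be strong at the same time, so their individually optimal strengths cannot be used together.

**Theorem 3.** *There is an absolute constant $C_0$ such that, given $G$, $\pi$ and a rational $\lambda\in(0,1]$, one can compute in polynomial time a vector $\nu\ge0$, nonzero on every component of $G$, with the following properties.*

*(i) Some $w^1\in\mathcal W$ satisfies $\operatorname{diag}(\nu)\preceq\frac15(L_{w^1}+\lambda D)$.*

*(ii) Let $w^*\in\mathcal W$ and $\emptyset\ne O\subseteq V$ satisfy $L_{w^*}[f]\ge\lambda\operatorname{Var}(f)$ for every $f$ vanishing on $O$. Then there are $w^2\in\mathcal W$ and $x\in[0,1]^V$ with $x(V)\le|O|$ and*
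$$\lambda\Pi\preceq C_0\big(L_{w^*}+L_{w^2}+\operatorname{diag}(x\nu)\big).$$

The vector $\nu$ depends on neither $O$ nor $w^*$.

## V. PROOF OF MAIN RESULTS

We first prove two inequalities and use them to establish Theorem 3. We then formulate a semidefinite program, round it, and connect the selected nodes. Theorem 2 is proved last.

### *Two Inequalities*

**Lemma 1.** *Let $L$ be a Laplacian with nonnegative weights. Suppose that $Lh+mh=a$, where $m,a\ge0$ and $h\in[0,1]^V$. For $\beta\ge1$ put $\psi=(1-\beta h)_+$. Then, for all $f$,*
$$L[\psi f]+m[(1-\psi)f]\le(1+2\beta)L[f]+2\beta a[f].$$

*Proof.* Expanding link by link gives the standard identity
$$L[gf]=\sum_{uv}w_{uv}g_ug_v(f_u-f_v)^2+\sum_u f_u^2g_u(Lg)_u. \tag{4}$$
Apply it to $g=2-h$ and $f/g$. Since $Lg=mh-a$ and $1\le g\le2$, we get
$$(mh)[f]\le2L[f]+2a[f].$$
Wherever $\psi_u>0$, we have $(L\psi)_u\le-\beta(Lh)_u\le\beta m_uh_u$. So (4) gives $L[\psi f]\le L[f]+\beta(\psi mh)[f]$. Also $(1-\psi)^2\le\beta(1-\psi)h$. The left side of the lemma is therefore at most $L[f]+\beta(mh)[f]$. ∎

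The second inequality turns a separate flow for each set of nodes into a single choice of weights.

**Lemma 2.** *Let $a,\kappa\ge0$ and $K>0$. Suppose that for every $B$ with $a(B)>0$ there are finitely many walks in $G$, starting in $B$ and carrying positive amounts of total $y>0$, such that*
$$a(B)\Big(\sum_u\frac{H_u^2}{\pi_u}+\sum_{u:\,\kappa_u>0}\frac{T_u^2}{\kappa_u}\Big)\le Ky^2.$$
*Here $H_u$ is the amount that visits $u$, and $T_u$ is the amount that ends at $u$, with $T_u=0$ whenever $\kappa_u=0$. Then some $w\in\mathcal W$ satisfies*
$$a[f]\le128K\,L_w[f]+16K\,\kappa[f]\quad\text{for all }f.$$

*Proof.* Fix $f\ge0$. By linear programming duality there is $g\ge0$ with $g_u+g_v\ge(f_u-f_v)^2$ on all links and
$$\sum_u\pi_ug_u=\max_{w\in\mathcal W}L_w[f].$$
Let $I_u$ be the closed interval with center $f_u$ and radius $\sqrt{2g_u}$. For each link $uv$, one of $I_u,I_v$ contains both $f_u$ and $f_v$. For $i\in\mathbb Z$ put
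$$J_i=[2^i,2^{i+1}],\quad B_i=\{f\ge2^{i+1}\},\quad \ell_{u,i}=|I_u\cap J_i|,\quad f_{u,i}=|[0,f_u]\cap J_i|.$$

If a walk starts in $B_i$ and ends at $v$, then $[0,f_v]$ and the intervals of its nodes cover $J_i$. The walks for $B_i$ therefore satisfy
$$2^iy\le\sum_uH_u\ell_{u,i}+\sum_uT_uf_{u,i}.$$
The Cauchy–Schwarz inequality and the hypothesis give
$$4^ia(B_i)\le K\Big(\sum_u\pi_u\ell_{u,i}^2+\sum_u\kappa_uf_{u,i}^2\Big).$$
Sum over $i$, using $\sum_i\ell_{u,i}^2\le8g_u$, $\sum_if_{u,i}^2\le f_u^2$ and $\sum_i4^ia(B_i)\ge a[f]/16$. This yields
$$a[f]\le128K\max_{w\in\mathcal W}L_w[f]+16K\kappa[f]. \tag{5}$$

Now put $f=\sqrt\rho$, with $\rho$ in the probability simplex. The expression
$$128KL_w[\sqrt\rho]+16K\kappa[\sqrt\rho]-a[\sqrt\rho]$$
is affine in $w$. It is continuous and convex in $\rho$, because $\sqrt{\rho_u\rho_v}$ is concave. By (5) and the minimax theorem, one $w$ makes it nonnegative for every $\rho$. Homogeneity and $L_w[f]\ge L_w[|f|]$ finish the proof. ∎

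### *Light Flows*

Fix $\lambda\in(0,1]$. Give each node $u$ an *exit* $\hat u$, and define resistances $r_u=1/\pi_u$ and $r_{\hat u}=1/(\lambda\pi_u)$. The letter $z$ denotes a node or an exit.

A *route* is a simple path in $G$, possibly a single node, followed by the exit of its last node. A *flow* $\varphi$ assigns amounts $\varphi_p\ge0$ to routes. Its value is $|\varphi|=\sum_p\varphi_p$, and its load is $H_z=\sum_{p\ni z}\varphi_p$. For loads $F$ and $H$, define
$$\operatorname{len}_F(p)=\sum_{z\in p}r_zF_z,\qquad\langle F,H\rangle=\sum_zr_zF_zH_z,\qquad\|H\|^2=\langle H,H\rangle.$$
If $H$ is the load of $\varphi$, then $\langle F,H\rangle=\sum_p\varphi_p\operatorname{len}_F(p)$.

Call $\varphi$ *$\theta$-light* if the routes it uses have labels $s_{p,z}\ge0$, for $z\in p$, such that

- **(L1)** $\sum_{z\in p}r_zs_{p,z}\le\theta$ for every used route $p$;
- **(L2)** for every $z$ and $s\ge0$, the routes through $z$ with $s_{p,z}\le s$ carry a total amount of at most $s$.

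Suppose that $0\le\varphi'\le\varphi$ has load $H$. Ordering each pair of routes by label and using (L2) gives $H_z^2\le2\sum_{p\ni z}\varphi'_ps_{p,z}$. By (L1),
$$\|H\|^2\le2\theta|\varphi'|. \tag{6}$$

### *Proof of Theorem 3*

**Construction.** For a load $F$ and a node $v$, define the gain
$$\Psi_v(F)=\max_\varphi\Big(9|\varphi|-\langle F,H\rangle-\tfrac12\|H\|^2\Big), \tag{7}$$
where $\varphi$ ranges over flows starting at $v$ and $H$ is its load. At a maximizer, every route $p$ from $v$ has $\operatorname{len}_{F+H}(p)\ge9$, with equality on the used routes.

Start with $F^0=0$. At step $t=1,\dots,n$, select an unprocessed node $v_t$ of largest gain. Call this gain $\Psi^t$, and add the load of a maximizing flow to $F^{t-1}$ to obtain $F^t$. Let $\bar\nu_{v_t}$ be the value of this flow. Finally set $\nu=\bar\nu/12000$.

Gains cannot increase as the load grows, and a processed node has gain zero. Hence $\Psi^t=\max_{v\in V}\Psi_v(F^{t-1})$ is nonincreasing in $t$. Also
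$$9\bar\nu_{v_t}\ge\Psi^t. \tag{8}$$
The first node processed in each component has positive gain, so $\nu$ is nonzero there. The running time is treated in Appendix C.

Let $\chi$ be the union of the $n$ flows. Give a route $q$ of step $t$ the labels $\sigma_{q,z}=F^t_z$. These labels show that $\chi$ is $9$-light.

**Part (i).** For $B\subseteq V$, take the routes of $\chi$ that start in $B$ and remove their exits. By (6), they satisfy Lemma 2 with $a=\bar\nu$, $\kappa=\lambda\pi$ and $K=18$. So $\operatorname{diag}(\bar\nu)\preceq2304(L_{w^1}+\lambda D)$ for some $w^1\in\mathcal W$. This proves (i).

**Part (ii), first step: a light flow from $O$.** Let $h$ equal $1$ on $O$ and satisfy $((L_{w^*}+\lambda D)h)_u=0$ elsewhere. By the maximum principle, $0\le h\le1$. The vector $b=(L_{w^*}+\lambda D)h$ is positive on $O$ and zero elsewhere.

Since $(1-h)f$ vanishes on $O$, the hypothesis and Lemma 1 with $\beta=1$ give
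$$\lambda\operatorname{Var}(f)\le2L_{w^*}[(1-h)f]+2\lambda\pi[hf]\le6L_{w^*}[f]+4b[f]. \tag{9}$$

Put $h_{\hat u}=0$. Send the current $w^*_{uv}(h_u-h_v)_+$ from $u$ to $v$, and the current $\lambda\pi_uh_u$ from $u$ to $\hat u$. These currents are acyclic, with net outflow $b_u$ at node $u$. They decompose into a flow $\varphi$ whose routes from $o\in O$ carry a total of $b_o$.

If $u^+$ follows the node $u$ on $p$, put $s_{p,u}=2\pi_u(h_u-h_{u^+})$. At the exit put $s_{p,\hat u}=\lambda\pi_uh_u$. The drops of $h$ along a route sum to one, so (L1) holds with $\theta=3$.

Routes with label at most $s$ leave a node $u$ along arcs of drop at most $s/(2\pi_u)$. These arcs have total conductance at most $(1+\lambda)\pi_u\le2\pi_u$, so (L2) holds at $u$. At an exit, every label equals the load, so (L2) holds there too. Thus $\varphi$ is $3$-light.

**Second step: most of this flow meets stronger flows.** For $o\in O$, let $t(o)$ be the number of steps with $\Psi^t\ge b_o$. Then $\Psi_o(F^{t(o)})<b_o$.

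Call a route $p$ of $\varphi$ from $o$ *long* if $\operatorname{len}_{F^{t(o)}}(p)>4$. Suppose that the other routes from $o$ carry $y$. Inserting them into (7) and using (6) gives
$$b_o>\Psi_o(F^{t(o)})\ge9y-4y-3y=2y.$$
So the long routes from $o$ carry more than $b_o/2$.

**Third step: transfer to $\chi$.** Let $p$ be a long route from $o$. Call a pair $(z,q)$ *eligible* for $p$ if $q$ is a route of $\chi$ from a step $t\le t(o)$, $z\in p\cap q$, and $\sigma_{q,z}>s_{p,z}$. By (L2) for $\chi$ and (L1) for $\varphi$,
$$Z_p:=\sum_{(z,q)\text{ eligible}}r_z\chi_q\ \ge\ \sum_{z\in p}r_z\big(F^{t(o)}_z-s_{p,z}\big)>1.$$

For each eligible pair, send the amount $\varphi_pr_z\chi_q/Z_p$ along $p$ up to $z$, and then backward along $q$ to its start. If $z=\hat u$, turn at $u$. This splits the whole amount $\varphi_p$ among walks in $G$.

By (L2) for $\varphi$, the total amount transferred to $q$ is at most
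$$\chi_q\sum_{z\in q}r_z\sum_{p\ni z:\ s_{p,z}<\sigma_{q,z}}\varphi_p\ \le\ \chi_q\sum_{z\in q}r_z\sigma_{q,z}=9\chi_q. \tag{10}$$
Let $\kappa_v$ be the total amount ending at $v$. By (10), $\kappa_v=9x_v\bar\nu_v$ with $x_v\in[0,1]$, where we take $x_v=0$ if $\bar\nu_v=0$.

By (8), walks from $o$ end only at nodes with $9\bar\nu_v\ge b_o$. They carry at most $b_o$, so they contribute at most one to $x(V)$. Hence $x(V)\le|O|$.

**Fourth step: the weights.** For a set $B$ with $b(B)>0$, keep the walks that start in $B$. Their total amount $y$ is at least $b(B)/2$.

Their first parts are covered by a subflow of $\varphi$ of value $y$, whose load has squared norm at most $6y$. By (10), their second parts are covered by a subflow of $9\chi$ of value $y$. By (6), its load has squared norm at most $81\cdot18\cdot y/9=162y$. The amounts $T_v$ ending at $v$ satisfy $T_v\le\kappa_v$, so $\sum_vT_v^2/\kappa_v\le y$.

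The bracket in Lemma 2 is therefore at most $2(6y+162y)+y=337y$, and the lemma applies with $a=b$ and $K=674$. For some $w^2\in\mathcal W$,
$$b[f]\le10^5\big(L_{w^2}[f]+(x\bar\nu)[f]\big).$$
Together with (9), this proves (ii). ∎

### *Semidefinite Programming Relaxation*

We turn to Theorem 1. Given $\lambda$, compute $\nu$ and seek $w$, $x$ and $Y$ such that
$$\begin{aligned}
&w\in\mathcal W,\qquad x\in[\tfrac1{8n},1]^V,\qquad x(V)\le2k,\\
&Y\succeq0,\qquad \operatorname{tr}(D^{-1}Y)\le k+1.1,\\
&\operatorname{diag}(\nu)\preceq L_w+\lambda D,\\
&\lambda\Pi\preceq5C_0\big(L_w+\operatorname{diag}(x\nu)\big),\\
&\lambda D\preceq4L_w+\lambda Y.
\end{aligned} \tag{11}$$

We claim that (11) is feasible whenever $\lambda<\gamma_k/2$. Take an extension of order at most $k$ with gap greater than $2\lambda$. Let $w^*$ be half its weights on $E$. By (2), $w^*\in\mathcal W$.

If $f$ is constant on $P\cap V$ for every piece $P$, extend it to be constant on each piece. The new links then contribute no energy, and the variance does not decrease. Hence
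$$L_{w^*}[f]\ge\lambda\operatorname{Var}(f)$$
on a subspace of codimension at most $k$. This has two consequences.

First, let $O$ be the union of the sets $P\cap V$ that have at least two elements. If there are none, let $O$ be any single node. Then $|O|\le2k$ and Theorem 3(ii) applies. Denote the vector it provides by $x^*$.

Second, at most $k+1$ eigenvalues of $L_{w^*}\phi=\mu D\phi$ are below $\lambda$. Let $Y^*=\sum D\phi\phi^TD$, summed over the corresponding $\pi$-orthonormal eigenvectors. Then $\lambda D\preceq L_{w^*}+\lambda Y^*$ and $\operatorname{tr}(D^{-1}Y^*)\le k+1$.

Let $w^0$ give weight $\pi_{\min}/(2n)$ to every link. A feasible point of (11) is
$$w=\frac{w^*+w^0+w^1+w^2}4,\qquad x=\frac{x^*}2+\frac{\mathbf 1}{4n},\qquad Y=Y^*+\frac D{20n}. \tag{12}$$

We may assume $\gamma_k>0$. Appendix C shows how to find, in polynomial time, a solution of (11) for some $\lambda\in[\gamma_k/4,1]$. Fix this solution, and put
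$$L=L_w,\qquad X=\operatorname{diag}(x\nu),\qquad\delta=\frac{j+1}{30000\,k}\le\frac1{15000}.$$
Write $X_u$ for the diagonal entries of $X$. By (11),
$$X\preceq L+\lambda D,\qquad X_u\le2x_u\pi_u,\qquad\sum_uX_u/\pi_u\le4k. \tag{13}$$
The matrix $M=L+\delta X$ is positive definite, because (11) confines its kernel to constants and $X\ne0$.

### *Selection of the Core Nodes*

The first stage selects one node from each of a family of nearly isolated clusters. The second stage treats the rest of the network.

**First stage.** Start with $A=I=\emptyset$, and put $U=V\setminus A$. Let $M_U$ be the principal submatrix on $U$. For $v\in U$, with $e_v$ the unit vector, define
$$c_v=\frac1{(M_U^{-1})_{vv}},\qquad h_v=c_vM_U^{-1}e_v,$$
and extend $h_v$ by zero on $A$. Then
$$0\le h_v\le1,\qquad M[h_v]=c_v\le M_{vv}\le2\pi_v,\qquad\delta\sum_uX_uh_v(u)\le c_v.$$
The last inequality follows by summing $M_Uh_v=c_ve_v$ over $U$.

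Call $v$ *dominant* if
$$\delta\sum_{u:\ \pi_u\le\pi_v}X_uh_v(u)^2\ge c_v/64. \tag{14}$$
While a dominant node $v$ exists, add it to $I$, record $c_v$, $h_v$ and $g_v=(h_v-1/256)_+$, and add the support $A_v$ of $g_v$ to $A$. Then recompute these quantities for the new $U$. The sets $A_v$ are disjoint, and $v\in A_v$.

Nodes with $h_v\le1/128$ contribute at most $c_v/128$ to (14). At all other nodes, $g_v\ge h_v/2$. Consequently,
$$\delta X[g_v]\ge\frac{c_v}{512},\qquad\frac{c_v}{\pi_v}\le128\delta\sum_{u\in A_v}\frac{X_u}{\pi_u}.$$
Since $L[g_v]\le c_v$, the first bound and (13) give $L[g_v]\le512\delta(L[g_v]+\lambda\pi[g_v])$. We obtain
$$L[g_v]\le1024\,\delta\lambda\,\pi[g_v],\qquad\sum_{v\in I}\frac{c_v}{\pi_v}\le512\,\delta k. \tag{15}$$

From now on, $A$ and $U$ denote the final sets. Let $\phi_i$ be $\pi$-orthonormal eigenvectors of $L_U\phi=\mu D_U\phi$, extended by zero, with eigenvalues $\mu_i$. Let $d$ be the number of $\mu_i$ below $\lambda/8$.

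These $d$ vectors and the normalized $g_v$ form a $\pi$-orthonormal family. Their $Y$-values therefore sum to at most $k+1.1$. The last constraint of (11), with (15), gives
$$(1-4096\delta)|I|+d/2\le k+1.1.$$
In particular $|I|\le5k$, and so
$$|I|+d/2\le k+1.1+20480\,\delta k. \tag{16}$$

**Second stage.** Put $R=\delta X_U^{1/2}M_U^{-1}X_U^{1/2}$. No node is dominant. Ordering each pair of nodes by mass gives
$$\operatorname{tr}R^2\le2\sum_{v\in U}\frac{\delta X_v}{c_v^2}\ \delta\!\!\sum_{u:\ \pi_u\le\pi_v}\!\!X_uh_v(u)^2\le\frac{\operatorname{tr}R}{32}.$$

Take an $M$-orthonormal basis of the span of the $\phi_i$ with $\mu_i\ge\lambda/8$. Complete it by $d$ vectors to an $M$-orthonormal basis of $\mathbb R^U$. Since $M_U^{-1}$ is the sum of the outer products of the basis vectors, this splits $R=R_1+R_2$ into positive semidefinite parts, with $\operatorname{rank}R_2\le d$. As $M\succeq L$,
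$$\operatorname{tr}R_1\le\delta\sum_{\mu_i\ge\lambda/8}\frac{X[\phi_i]}{\mu_i}\le9\delta\operatorname{tr}\big((L_U+\lambda D_U)^{-1}X_U\big)\le18\,\delta k.$$
The last step uses $x(V)\le2k$ and $\nu_v((L_U+\lambda D_U)^{-1})_{vv}\le1$, both consequences of (11).

Also $\operatorname{tr}R_2\le\sqrt{d\operatorname{tr}R^2}\le d/64+\frac12\operatorname{tr}R$. Hence
$$\operatorname{tr}R\le d/32+36\,\delta k.$$
The following lemma is proved in Appendix B.

**Lemma 3.** *Let $Q$ be positive definite and let $Z$ be nonnegative and diagonal. In polynomial time one can find a set $J$ of at most $4\operatorname{tr}(Q^{-1}Z)$ coordinates such that $Q[f]\ge2Z[f]$ whenever $f$ vanishes on $J$.*

Apply it to $Q=M_U$ and $Z=\delta X_U$. We obtain $J\subseteq U$ with
$$|J|\le d/8+144\,\delta k,\qquad\delta X[f]\le L[f]\ \text{ if $f$ vanishes on }A\cup J. \tag{17}$$

**The selected nodes suffice.** Put $S=I\cup J$. Define $a_v=c_v$ on $I$, $a_v=\pi_v$ on $J$, and $a_v=0$ elsewhere. We claim that
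$$\delta X[f]\le7000\,\big(L[f]+a[f]\big)\quad\text{for all }f. \tag{18}$$

Let $a^I=a\mathbf 1_I$, and solve $(M+\operatorname{diag}(a^I))h=a^I$. The maximum principle gives $0\le h\le1$.

For $v\in I$ we have $(M+\operatorname{diag}(a^I))h_v\le2a^I$ entrywise. Indeed, $Mh_v$ is nonpositive on the nodes that were in $A$ when $v$ was selected, and it equals $c_ve_v$ on the others. Hence $h\ge h_v/2$, and so $h>1/512$ on $A$.

Thus $\psi=(1-512h)_+$ vanishes on $A$. Since $Lh+\delta Xh=a^I(1-h)$, Lemma 1 gives
$$L[\psi f]+\delta X[(1-\psi)f]\le1025\,(L[f]+a[f]).$$
Write $\psi f=f'+f''$, where $f'=\psi f\mathbf 1_J$. Then $\delta X[f']\le\pi[f']\le a[f]$. By (17),
$$\delta X[f'']\le L[f'']\le2L[\psi f]+4a[f].$$
Finally $X[f]\le3\big(X[(1-\psi)f]+X[f']+X[f'']\big)$, which proves (18).

### *Construction of the Core*

List $S$ in order of decreasing mass. Cut the list into consecutive groups, closing a group as soon as its sum of $a_v/\pi_v$ reaches one. The last group may have a smaller sum. Every sum is below three, and by (15) the number $t$ of groups satisfies
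$$t-1\le\sum_{v\in S}\frac{a_v}{\pi_v}\le|J|+512\,\delta k.$$

Call the first node of each group its *head*. Join every other node $v$ of the group to the head with weight $a_v$. For a head $u$, let $m_u\le3\pi_u$ be the sum of $a_v$ over its group.

The complete graph on the heads with weights $m_um_v/\sum_{u'}m_{u'}$ has Laplacian form $\min_\xi\sum_um_u(f_u-\xi)^2$. By Appendix A, we can replace it by at most $4(t-1)$ weighted links whose form lies between $1/9$ and $1$ times this one.

Let $L^{\rm core}$ be the Laplacian of all the links just chosen. Its weighted degrees are at most $6\pi_u$. For every $f$, the minimizing $\xi$ satisfies
$$a[f-\xi\mathbf 1]\le2\sum_{v\in S}a_v(f_v-f_{{\rm head}(v)})^2+2\sum_um_u(f_u-\xi)^2\le18L^{\rm core}[f]. \tag{19}$$

By (16) and (17), the number of core links is at most
$$\begin{aligned}
|S|-t+4(t-1)&\le|I|-1+4|J|+1536\,\delta k\\
&\le k+0.1+22592\,\delta k\\
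&<k+j+1.
\end{aligned}$$
So there are at most $k+j$ of them. If one is already in $G$, we add the two weights.

Output the Laplacian $(L+L^{\rm core})/14$, whose weighted degrees are at most $\pi_u/2$. Applying (11), (18) and (19) to $f-\xi\mathbf 1$ gives
$$\lambda\operatorname{Var}(f)\le\frac{5C_0\cdot7001\cdot18}{\delta}\,(L+L^{\rm core})[f].$$
The gap is therefore at least an absolute constant times $\delta\lambda$. Since $\lambda\ge\gamma_k/4$, Theorem 1 follows. ∎

### *Proof of Theorem 2*

Put $n=k+1$. The complete graph has order $k$ and admits $W=\mathbf 1\mathbf 1^T/n$, so $\gamma_k=1$.

Consider a design with at most $k+j$ links and positive gap. We may assume $j+1\le n/2$, since otherwise the claimed bound exceeds one. The graph consists of a spanning tree and at most $j$ further links. Let $T$ consist of a centroid of the tree and one endpoint of each further link. Then $|T|\le j+1$, and every component outside $T$ has at most $n/2$ nodes.

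Let $f$ be zero on $T$ and an independent random sign on each of these components. Weighted degrees are at most two, so $L_w[f]\le2(j+1)$. The expected value of $\operatorname{Var}(f)$ is at least $(n-|T|)/2\ge n/4$. For some choice of signs, (2) gives the bound. ∎

## VI. CONCLUSION

For nonnegative link weights, the attachment points of a core, its links and all the weights of an arbitrary network can be chosen together in polynomial time. With $k+j$ links, where $0\le j\le k$, the result attains an $\Omega((j+1)/k)$ fraction of the gap of every extension of order $k$. This trade-off is optimal up to a constant. In particular, a core with linearly many links is always within a constant factor of the best complete core.

Two questions remain open here. The first is whether exactly $k$ links can be chosen within a constant factor of the best $k$ links. Theorem 2 does not exclude this, since its benchmark is a dense core. The second is whether Theorem 1 has an analogue for negative link weights, where the maximum principle is unavailable.

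## APPENDIX A
### SPECTRAL SPARSIFICATION THEOREM [16]

Let $L$ be the Laplacian of a graph with nonnegative weights on $t$ nodes, and let $d>1$. One can compute in deterministic polynomial time a nonnegatively reweighted subgraph with at most $\lceil d(t-1)\rceil$ links whose Laplacian satisfies
$$L\preceq\tilde L\preceq\frac{d+1+2\sqrt d}{d+1-2\sqrt d}\,L.$$
We use $d=4$ and divide $\tilde L$ by nine.

## APPENDIX B
### PROOF OF LEMMA 3

Put $R=Z^{1/2}Q^{-1}Z^{1/2}$ and $\Phi=\operatorname{tr}R$. If $\Phi\le1/2$, take $J=\emptyset$. Otherwise let $N=\lfloor4\Phi\rfloor$ and $\tau=N/2>\Phi$.

We show that, whenever $0<\Phi<\tau$, we can subtract $Z/\tau$ from $Q$ and delete one coordinate, keeping $Q$ positive definite and not increasing $\Phi$. After $N$ such steps, $Q-2Z$ is positive definite on the remaining coordinates. If $Z$ vanishes on the remaining coordinates earlier, we stop, and the conclusion is immediate.

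Since $\|R\|<\tau$, the matrix $\tilde Q=Q-Z/\tau$ is positive definite. Put
$$\tilde R=Z^{1/2}\tilde Q^{-1}Z^{1/2}=R(I-R/\tau)^{-1},$$
so that $\tilde R=R+R\tilde R/\tau$. Let $\eta=\operatorname{tr}\tilde R-\Phi=\operatorname{tr}(R\tilde R)/\tau$. The Cauchy–Schwarz inequality gives $(\operatorname{tr}R\tilde R)^2\le\Phi\operatorname{tr}(R\tilde R^2)$. Hence
$$\operatorname{tr}\tilde R^2=\operatorname{tr}(R\tilde R)+\frac{\operatorname{tr}(R\tilde R^2)}\tau\ge\tau\eta+\frac{\tau\eta^2}\Phi\ge\eta\operatorname{tr}\tilde R.$$
So some $v$ with $\tilde R_{vv}>0$ has $(\tilde R^2)_{vv}/\tilde R_{vv}\ge\eta$. By the Schur complement formula, deleting coordinate $v$ from $\tilde Q$ lowers $\operatorname{tr}\tilde R$ by exactly this ratio. ∎

## APPENDIX C
### RUNNING TIME

Problem (7) is a convex quadratic program of polynomial size in arc-flow variables, since removing cycles cannot lower its objective. It can be solved exactly in polynomial time [18], and its optimal load is unique.

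Once the active constraints are fixed, the optimality conditions form a linear system in which $F$ appears only on the right-hand side. By Cramer's rule, each step multiplies the common denominator of the loads by an integer of polynomial length. Also $F^t_z\le9/r_z$. Hence all $n$ steps, and the vector $\nu$, have polynomial bit size.

If $G$ has more than $k+1$ components, then $\gamma_k=0$ and there is nothing to prove. Otherwise, connecting $G$ and giving every link weight $\pi_{\min}/(2n)$ shows that $\gamma_k\ge\pi_{\min}/(2n^2\pi(V))$. We try $\lambda=1/2,1/4,\dots$, and only polynomially many values are needed.

For $\lambda<\gamma_k/2$, the point (12) satisfies the scalar constraints of (11) with slack $2^{-\mathrm{poly}}$. Its four matrix constraints have slack at least
$$\frac D{20n},\qquad\frac{\lambda D}5,\qquad C_0\Big(\frac{L_{w^0}}4+\frac{\operatorname{diag}(\nu)}{4n}\Big),\qquad\frac{\lambda D}{20n}.$$
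These matrices have polynomial bit size. They are positive definite, the third because $\nu$ is nonzero on every component.

The bounded feasible set therefore contains a ball of radius $2^{-\mathrm{poly}}$, and the ellipsoid method finds a rational feasible point in polynomial time [19]. The first successful value of $\lambda$ is at least $\gamma_k/4$. The remaining steps use polynomially many rational matrix inversions and one call to the algorithm of Appendix A.
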